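# Who Pays the Global Regret? Sharp Rates for Local Regret in Federated Offline Policy Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy trained for a weighted mixture of clients leaves each client with an irreducible local regret: the regret it would have under the optimal policy for the mixture. We ask how fast the local regrets of a learned policy approach these limits. Global regret measures only the net deviation, in which gains and losses cancel. We determine the minimax rate of the gross deviation, without margin conditions. Consider $C$ clients with $m$ samples each, pairwise total variation at most $\tau$, policy classes of VC dimension $d\le mC$, and weights drawn uniformly from the simplex. Up to universal constants, the rate is
$$\sqrt{\frac d{mC}}+\min\Big\{\tau,\ \sqrt\tau\Big(\frac{d\min\{d,C\}}{m}\Big)^{1/4}\Big\}.$$
The second term does not decrease as clients are added. It is also the minimax error for estimating the irreducible regrets. For a fixed VC class, the exponent is $1/4$ exactly when the Littlestone dimension is infinite, as it is for linear rules and decision trees.

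## 1 Introduction

When several hospitals adopt one treatment rule, each accepts some loss relative to the rule that suits it best. Carranza and Athey (2023) formalize this with two quantities. *Global regret* evaluates a policy on a mixture of clients with weights $\lambda$, and *local regret* evaluates it on one client. They bound global regret at a root-$n$ rate in the total sample size $n$. They bound local regret by global regret plus a total variation term that does not vanish with $n$.

That term is an upper bound on a definite quantity, the client's local regret under the optimal global policy. A client that agrees to the weights has agreed to this loss. Anything beyond it is caused by learning from finite data. The weighted average of these excess losses is exactly the global regret, which suggests that they too decay at the pooled rate. But they have both signs, and a nearly optimal policy can move a great deal of value from some clients to others.

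In this work we determine how large these transfers are. At a single prespecified $\lambda$, a near tie between two policies rules out any uniform rate. We therefore fix the clients arbitrarily and ask what happens for most weights. We obtain three results.

1. For the weighted empirical maximizer, the transfers decay as the fourth root of the *local* sample size. The bound extends to unequal sample sizes and any finite action set.
2. No procedure does better, in any of $m$, $C$, $d$ or $\tau$. The same fourth-root term governs estimation of the irreducible regret. Carranza and Athey ask whether irreducible regret can be quantified in a federated way, and this answers their question for the exact quantity that their term bounds.
3. The fourth root is unavoidable for every VC class of infinite Littlestone dimension. Every other VC class admits a strictly larger exponent.

## 2 Related Work

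**Offline Policy Learning.** Kitagawa and Tetenov (2018), Athey and Wager (2021) and Zhou et al. (2023) establish root-$n$ regret for one source. Carranza and Athey (2023) treat a mixture of sources using the skewness of Mohri et al. (2019). Their later work (2025) controls the worst regret over a set of mixtures. These results do not show that the local regrets of the learned policy converge to those of the optimal one.

**Frontiers of Group Performance.** The closest statistical result we know is that of Liu and Molinari (2024). For two groups and unrestricted decision rules, they estimate the support points of the set of feasible group risks at a root-$n$ rate, under margin and smoothness conditions. Our target is the analogous support point for a constrained class. We impose neither condition, allow any number of clients, and prove matching lower bounds.

**Stability of Maximizers.** Uniformly close convex functions have gradients that are close on average, with a square-root loss (Shashiashvili and Shashiashvili, 2005; Chazal et al., 2010). For fixed $C$, this already gives the exponent $1/4$ as an upper bound, with a constant that depends on the dimension. To obtain the sharp dependence on $C$, $d$ and $\tau$, we combine the integration by parts of the first of these papers with the idea of bounding an expected Hessian by a width, as in Abernethy et al. (2014). A similar width appears in the anti-concentration bounds of Belloni et al. (2024) for differences of Gaussian maxima.

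**Combinatorial Tools.** We use Shelah's relation between Littlestone dimension and thresholds, and the standard Ramsey extraction of indiscernible sequences. The splitting step in Lemma D.3 is in the spirit of the separating trees of Mendelson and Vershynin (2003).

## 3 Preliminaries

### 3.1 Setting

There are $C\ge2$ clients, a context space $\mathcal X$, a finite action set $\mathcal A$ and a class $\Pi$ of policies $\pi:\mathcal X\to\mathcal A$. Client $c$ has a distribution $\mathcal D_c$ of a context $X$ and potential rewards $Y(a)\in[-1,1]$. Its policy value is $Q_c(\pi)=\mathbb E_{\mathcal D_c}Y(\pi(X))$.

Write $Q(\pi)=(Q_c(\pi))_c$, and let $Q_\lambda(\pi)=\langle\lambda,Q(\pi)\rangle$ for $\lambda$ in the simplex. The local and global regrets are
$$R_c(\pi)=\sup_{\Pi}Q_c-Q_c(\pi),\qquad R_\lambda(\pi)=\sup_{\Pi}Q_\lambda-Q_\lambda(\pi).$$
The vertices of the simplex are $\delta_c$, and $\mathbf 1$ is the all-ones vector. The symbols $\lesssim$ and $\asymp$ hide universal constants. We make the usual measurability assumptions on suprema and maximizers.

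### 3.2 Objective

Let $f(\lambda)=\sup_{\pi\in\Pi}\langle\lambda,Q(\pi)\rangle$ be the support function of the set of value vectors. It is convex and positively homogeneous on $\mathbb R^C$, so it is differentiable at almost every point of the simplex. At such a point, $q^*(\lambda)=\nabla f(\lambda)$ is the unique maximizer in the closure of $Q(\Pi)$.

**Definition 3.1.** The *irreducible regret* of client $c$ and the *gross regret* of a policy $\pi$ are
$$I_c(\lambda)=f(\delta_c)-q_c^*(\lambda),\qquad G_\lambda(\pi)=\sum_c\lambda_c\,|R_c(\pi)-I_c(\lambda)|.$$

By uniqueness of $q^*$, every sequence of policies in $\Pi$ with vanishing global regret has local regrets tending to $I_c(\lambda)$. Moreover,
$$R_c(\pi)-I_c(\lambda)=q^*_c(\lambda)-Q_c(\pi),\qquad \sum_c\lambda_c\big(R_c(\pi)-I_c(\lambda)\big)=R_\lambda(\pi).$$
For $\pi\in\Pi$ the last sum is nonnegative, so at least half of the gross regret consists of actual losses.

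### 3.3 Data Assumptions

**Assumption 3.2 (Logging).** Client $c$ observes $n_c$ independent records $(X,A,Y(A))$, independently of the other clients. Actions are unconfounded and follow a known logging policy with $e_c(a\mid x)\ge\eta>0$. We put $n=\sum_cn_c$.

**Assumption 3.3 (Heterogeneity).** For some $\tau\in(0,1]$, we have $\mathrm{TV}(\mathcal D_c,\mathcal D_{c'})\le\tau$ for all $c,c'$.

Taking $\tau=1$ imposes no restriction. In general the coordinates of $Q(\pi)$ lie within $2\tau$ of each other. Hence, for $\pi\in\Pi$,
$$0\le I_c(\lambda)\le4\tau,\qquad G_\lambda(\pi)\le R_\lambda(\pi)+4\tau. \tag{1}$$

At fixed weights, the order $\tau$ in (1) cannot be improved. Let two equally weighted clients choose between treating everybody and treating nobody, with average effects $\tau/2+\zeta$ and $-\tau/2+\zeta$. The sign of $\zeta$ decides which client has irreducible regret about $\tau/2$, and no sample size detects this sign uniformly as $\zeta\to0$. So we average over the weights.

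**Assumption 3.4 (Typical Weights).** The weights have law $\mathrm{Dirichlet}(\beta\bar\lambda)$, with $\beta\ge1$ and $\bar\lambda$ in the interior of the simplex. They are independent of the data and known to the learner.

The uniform law on the simplex is the case $\bar\lambda=\mathbf 1/C$, $\beta=C$. Letting $\beta\to\infty$ approaches the fixed weights $\bar\lambda$.

## 4 Approach

We analyze the policy that Carranza and Athey's algorithm is designed to compute. Let $\Gamma_i^c(a)$ be augmented inverse propensity weighted scores, built from the true propensities and any fixed regression function with values in $[-1,1]$. They are unbiased and bounded by $U=3/\eta$. Define
$$\hat Q_c(\pi)=\frac1{n_c}\sum_i\Gamma_i^c(\pi(X_i^c)),\qquad \hat\pi_\lambda\in\arg\max_{\pi\in\Pi}\langle\lambda,\hat Q(\pi)\rangle .$$
After receiving $\hat\pi_\lambda$, client $c$ estimates its irreducible regret by
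$$\hat I_c=\max_{\pi\in\Pi}\hat Q_c(\pi)-\hat Q_c(\hat\pi_\lambda).$$
This takes one local optimization and no exchange of records.

## 5 Regret Bounds

Proofs are in Appendices B, C and D.

### 5.1 Complexity and Skewness

Let $N_H(\epsilon,\Pi)$ be the largest $\epsilon$-covering number of $\Pi$ in normalized Hamming distance, over all finite sequences of contexts with repetitions allowed. Put
$$\kappa=1+\int_0^1\sqrt{\log N_H(\epsilon^2,\Pi)}\,d\epsilon .$$
For two actions and VC dimension $d\ge1$, we have $\kappa\lesssim\sqrt d$ (Haussler, 1995).

The skewness is $\mathfrak s(\lambda)=n\sum_c\lambda_c^2/n_c$. Our bounds use the two scales
$$r=U\kappa\sqrt{\mathbb E\,\mathfrak s(\lambda)/n},\qquad \omega=r\sqrt{\beta\min\{\kappa^2,C\}}.$$
The first is the usual rate for global regret.

### 5.2 Gross Regret Bound

**Theorem 5.1 (Gross Regret Bound).** *Under Assumptions 3.2–3.4,*
$$\Big(\mathbb E\sum_c\lambda_c\big(R_c(\hat\pi_\lambda)-I_c(\lambda)\big)^2\Big)^{1/2}\lesssim r+\min\{\tau,\sqrt{\tau\omega}\},$$
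$$\Big(\mathbb E\sum_c\lambda_c\big(\hat I_c-I_c(\lambda)\big)^2\Big)^{1/2}\lesssim\omega+\sqrt{\tau\omega}.$$
*In particular, the first bound holds for $\mathbb E\,G_\lambda(\hat\pi_\lambda)$.*

Once $\omega<\tau$, the constant term in (1) is replaced by the geometric mean of $\tau$ and $\omega$. Neither $\hat\pi_\lambda$ nor $\hat I_c$ needs to know $\tau$ or $\beta$.

### 5.3 Minimax Rates

From now on there are two actions with uniform logging, and $n_c=m$ for all $c$. The weights have law $\mathrm{Dirichlet}(\alpha,\dots,\alpha)$ with $\alpha\ge1$. Thus $n=mC$ and $\beta=\alpha C$. Define
$$\mathfrak G(\Pi)=\inf_{\tilde\pi}\sup_{(\mathcal D_c)}\mathbb E\,G_\lambda(\tilde\pi),\qquad \mathfrak I(\Pi)=\inf_{\tilde I}\sup_{(\mathcal D_c)}\mathbb E\sum_c\lambda_c|\tilde I_c-I_c(\lambda)|.$$
The suprema are over clients satisfying Assumption 3.3. Procedures may use $\tau$, $\lambda$ and all the raw data. They may randomize, and $\tilde\pi$ need not belong to $\Pi$.

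**Theorem 5.2 (Minimax Rates).** *Let $1\le d\le n$ and $k=\min\{d,C\}$, and put*
$$T=\min\Big\{\tau,\ \sqrt\tau\Big(\frac{\alpha kd}{m}\Big)^{1/4}\Big\}.$$
*Then*
$$\sup_{\mathrm{VC}(\Pi)\le d}\mathfrak G(\Pi)\asymp\sqrt{d/n}+T,\qquad \sup_{\mathrm{VC}(\Pi)\le d}\mathfrak I(\Pi)\asymp T.$$

Take $\alpha=1$ and $C\ge d$. Adding clients drives the global regret to zero, while $T=\min\{\tau,\sqrt{\tau d}\,m^{-1/4}\}$ does not change.

The theorem also bears on participation decisions. Training alone brings a client's regret below a small constant fraction of $\tau$ with $m\asymp d/\tau^2$ samples. Estimating the irreducible regrets to the same accuracy can require $m\asymp kd/\tau^2$, which is $k$ times as many.

### 5.4 Rates for a Fixed Policy Class

The class that attains Theorem 5.2 is constructed for the purpose. Our last result identifies all VC classes with exponent $1/4$. Recall that $\mathrm{Ldim}(\Pi)$ is the largest depth of a complete binary tree of contexts in which every root-to-leaf path is followed by some policy.

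**Theorem 5.3 (Dichotomy).** *Fix $C$, $\alpha$ and $\tau$, and let $m\to\infty$. Let $\Pi$ have finite VC dimension. The constants below may depend on everything except $m$.*

*(a) If $\mathrm{Ldim}(\Pi)=\infty$, then $\mathfrak G(\Pi)$ and $\mathfrak I(\Pi)$ are $\Theta(m^{-1/4})$.*

*(b) If $\mathrm{Ldim}(\Pi)=\ell<\infty$, then both are $O\big((\log^2m/m)^{1/(4-2^{1-\ell})}\big)$.*

*(c) For every $\epsilon>0$, there is a class of finite Littlestone dimension for which both are $\Omega(m^{-1/4-\epsilon})$.*

*The upper bounds are attained by $\hat\pi_\lambda$ and $\hat I$.*

Part (a) covers thresholds, linear rules and fixed-depth trees on real covariates. The mechanism is that such classes can trade one client's value against another's in arbitrarily fine steps. With finite Littlestone dimension, the attainable values form a set of box dimension less than one, which limits the number of near ties.

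## 6 Conclusion

Small global regret does not ensure that each client receives nearly what the optimal global policy would give it. For typical weights, the worst-case discrepancy decays as the fourth root of the local sample size, and pooling does not reduce it. Weighted empirical maximization is minimax optimal for this criterion. Littlestone dimension decides which VC classes admit a faster rate.

## A Auxiliary Results

The results in this appendix are standard.

**Lemma A.1 (Chaining).** *Fix contexts $x_i$ and functions $\gamma_i:\mathcal A\to[-b_i,b_i]$. For independent Rademacher signs $\epsilon_i$,*
$$\mathbb E\sup_{\pi\in\Pi}\Big(\sum_i\epsilon_i\gamma_i(\pi(x_i))\Big)^2\lesssim\kappa^2\sum_ib_i^2.$$

*Proof.* The increments are sub-Gaussian with variance proxy $4\sum_ib_i^2\mathbb 1\{\pi(x_i)\ne\pi'(x_i)\}$. We may take the $b_i^2$ rational. After repeating contexts, the proxy is $4\sum_i b_i^2$ times a normalized Hamming distance. Apply Dudley's bound in the sub-Gaussian norm (van der Vaart and Wellner, 1996, Corollary 2.2.5). ∎

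**Lemma A.2 (Shelah; see Alon et al., 2019).** *If a binary class has infinite Littlestone dimension, then for every $N$ there are contexts $x_1,\dots,x_N$ on which it realizes every word $1^i0^{N-i}$, $0\le i\le N$.*

**Lemma A.3 (Rockafellar, 1970, Theorem 24.5).** *Let finite convex functions converge pointwise on an open convex set to a finite function $f$ that is differentiable at $x$. Then any choice of their subgradients at $x$ converges to $\nabla f(x)$.*

For the next lemma, let $\Sigma_\lambda=\mathrm{diag}(\lambda)-\lambda\lambda^\top$, and define
$$\mathsf H\psi=\mathrm{tr}(\Sigma_\lambda\nabla^2\psi),\qquad \mathsf D\psi=\beta\langle\lambda-\bar\lambda,\nabla\psi\rangle.$$

**Lemma A.4 (Dirichlet Integration by Parts).** *For smooth $\phi,\psi$ on $\mathbb R^C$ and $\lambda\sim\mathrm{Dirichlet}(\beta\bar\lambda)$,*
$$\mathbb E[\nabla\phi^\top\Sigma_\lambda\nabla\psi]=\mathbb E[\phi\,\mathsf D\psi]-\mathbb E[\phi\,\mathsf H\psi].$$

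*Proof.* For a monomial $F=\prod_c\lambda_c^{j_c}$, we have $\mathbb E[\lambda_cF]=\frac{\beta\bar\lambda_c+j_c}{\beta+|j|}\mathbb EF$. This gives
$$\mathbb E[(\Sigma_\lambda\nabla F)_c]=\beta\,\mathbb E[(\lambda_c-\bar\lambda_c)F].$$
The identity extends to smooth $F$ by polynomial approximation in $C^1$. Take $F=\phi\,\partial_c\psi$ and sum over $c$. ∎

## B Bounding Gross Regret

### B.1 Stability of the Maximizer

Let $\sigma_\lambda(v)=(v^\top\Sigma_\lambda v)^{1/2}$, the standard deviation of $v_c$ when $c\sim\lambda$. For a bounded family $x=(x_\pi)$ in $\mathbb R^C$, put
$$W_x=\sup_\pi|\langle\lambda-\bar\lambda,x_\pi\rangle|,\qquad S_x=\sup_\pi\sigma_\lambda(x_\pi).$$

**Proposition B.1.** *Let $(x_\pi)$ and $(y_\pi)$ be bounded deterministic families, and define*
$$f=\sup_\pi\langle\lambda,x_\pi\rangle,\qquad\hat f=\sup_\pi\langle\lambda,x_\pi+y_\pi\rangle,\qquad\xi=\sup_\pi|\langle\lambda,y_\pi\rangle|.$$
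*Under Assumption 3.4,*
$$\mathbb E\,\sigma_\lambda(\nabla\hat f-\nabla f)^2\le2\beta\,\mathbb E[\xi(2W_x+W_y)]+\mathbb E[S_y(2S_x+S_y)].$$

*Proof.* Convolve $f,\hat f,\xi$ on $\mathbb R^C$ with the same smooth, compactly supported probability density, and keep their names. They remain convex and satisfy $|\hat f-f|\le\xi$. Their gradients lie in the closed convex hulls of $\{x_\pi\}$, $\{x_\pi+y_\pi\}$ and $\{\pm y_\pi\}$, respectively.

Let $g=\hat f-f$ and $s=\hat f+f$. Convexity gives $\mathsf Hf\ge0$ and $\mathsf H\hat f\ge0$, so $|\mathsf Hg|\le\mathsf Hs$. Using Lemma A.4 twice,
$$\begin{aligned}
\mathbb E\,\sigma_\lambda(\nabla g)^2&=\mathbb E[g\,\mathsf Dg]-\mathbb E[g\,\mathsf Hg]\\
&\le\mathbb E[\xi|\mathsf Dg|]+\mathbb E[\xi\,\mathsf Hs]\\
&=\mathbb E[\xi|\mathsf Dg|]+\mathbb E[\xi\,\mathsf Ds]-\mathbb E[\nabla\xi^\top\Sigma_\lambda\nabla s].
\end{aligned}$$
Both $|\mathsf Dg|$ and $|\mathsf Ds|$ are at most $\beta(2W_x+W_y)$. By Cauchy–Schwarz, $|\nabla\xi^\top\Sigma_\lambda\nabla s|\le S_y(2S_x+S_y)$. Now shrink the density to a point, and apply Lemma A.3 and dominated convergence. ∎

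### B.2 Proof of Theorem 5.1

Apply Proposition B.1 conditionally on the data, with $x_\pi=Q(\pi)$ and $y_\pi=\hat Q(\pi)-Q(\pi)$. Almost surely, $\nabla f=q^*(\lambda)$ and $\nabla\hat f=\hat Q(\hat\pi_\lambda)$.

*Sampling terms.* Symmetrization and Lemma A.1 give, for each fixed $a\in\mathbb R^C$,
$$\mathbb E\sup_\pi\langle a,y_\pi\rangle^2\lesssim U^2\kappa^2\sum_ca_c^2/n_c.$$
We use this with $a=\lambda$, $a=\lambda-\bar\lambda$ and $a=\delta_c$. Since $\mathrm{Var}(\lambda_c)\le\mathbb E\lambda_c^2$ and $\bar\lambda_c\le(\beta+1)\mathbb E\lambda_c^2$, we obtain
$$\mathbb E\xi^2\lesssim r^2,\qquad \mathbb EW_y^2\lesssim r^2,\qquad \mathbb ES_y^2\le\mathbb E\sum_c\lambda_c\sup_\pi y_{\pi,c}^2\lesssim\beta r^2. \tag{2}$$

*Heterogeneity terms.* The coordinates of $Q(\pi)$ lie in an interval of length $2\tau$, so $S_x\le\tau$. We claim that
$$\mathbb EW_x^2\lesssim\tau^2\min\{\kappa^2,C\}/\beta. \tag{3}$$
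Let $H_c(\pi)=Q_c(\pi)-Q_{\bar\lambda}(\pi)$. Then $|H_c|\le2\tau$, $\langle\bar\lambda,H(\pi)\rangle=0$, and $W_x=\sup_\pi|\langle\lambda,H(\pi)\rangle|$. It follows that $W_x\le2\tau\|\lambda-\bar\lambda\|_1$. The bound with $C$ follows from
$$\mathbb E\|\lambda-\bar\lambda\|_1^2\le\sum_c\mathrm{Var}(\lambda_c)/\bar\lambda_c\le C/\beta.$$

For the bound with $\kappa^2$, write $\lambda=u/\|u\|_1$ with independent $u_c\sim\mathrm{Gamma}(\beta\bar\lambda_c)$. The sum $\|u\|_1$ is independent of $\lambda$ and has mean $\beta$. With an independent copy $u'$, symmetrization gives
$$\beta^2\,\mathbb EW_x^2\le\mathbb E\sup_\pi\langle u-\mathbb Eu,H(\pi)\rangle^2\le\mathbb E\sup_\pi\Big(\sum_c\epsilon_c(u_c-u_c')H_c(\pi)\Big)^2.$$
By the Jordan decomposition, $\mathcal D_c-\sum_{c'}\bar\lambda_{c'}\mathcal D_{c'}=\tau_c(P_c^+-P_c^-)$ for probability measures $P_c^\pm$ and some $\tau_c\le\tau$. Hence
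$$H_c(\pi)=2\tau_c\,\mathbb E[s_cY_c(\pi(X_c))],$$
where $s_c$ is a fair sign and $(X_c,Y_c)\sim P_c^{s_c}$. Move this expectation outside the supremum by Jensen's inequality and apply Lemma A.1. The result is at most a constant times $\tau^2\kappa^2\sum_c\mathbb E(u_c-u_c')^2=2\tau^2\kappa^2\beta$. This proves (3).

*Combining the terms.* Proposition B.1, (2), (3) and Cauchy–Schwarz give
$$\mathbb E\,\sigma_\lambda(\nabla\hat f-\nabla f)^2\lesssim\tau\omega+\omega^2. \tag{4}$$
Let $v=q^*(\lambda)-Q(\hat\pi_\lambda)$. Then $\sum_c\lambda_cv_c^2=R_\lambda(\hat\pi_\lambda)^2+\sigma_\lambda(v)^2$. We have $R_\lambda(\hat\pi_\lambda)\le2\xi$ and
$$\sigma_\lambda(v)\le\min\{2\tau,\ \sigma_\lambda(\nabla\hat f-\nabla f)+S_y\}.$$
Use the first entry when $\omega>\tau$ and the second otherwise. This proves the first bound of the theorem.

For the second, put $g=\hat f-f$, so that $\hat I_c-I_c=g(\delta_c)-\partial_cg(\lambda)$. Here $|g(\delta_c)|\le\sup_\pi|y_{\pi,c}|$. By homogeneity, $\langle\lambda,\nabla g\rangle=g$, so $\sum_c\lambda_c(\partial_cg)^2\le\sigma_\lambda(\nabla g)^2+\xi^2$. Now apply (2) and (4). ∎

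## C Lower Bounds

We place value vectors along a parabola and give every second one a bonus or a penalty that is too small to detect. The sign of this change decides which vector is optimal. Random codebooks make the parabola as flat as possible, which produces the factor $k$.

In all constructions, $Y(0)=0$. A policy *treats* a context when it assigns action $1$.

### C.1 Two Codebooks

Let $p=\lfloor C/2\rfloor$. A vector is *balanced* if it equals $(s,-s)$ for some $s\in\{\pm1\}^p$, with a zero appended when $C$ is odd.

**Lemma C.1.** *For each integer $1\le j\le\max\{1,p/16\}$, there are nonempty sets $A,B$, each with at most $2^{j-1}$ balanced vectors, such that:*

*(i) for all $a\in A$ and $b\in B$, at least $C/12$ coordinates of $a-b$ equal $2$, and as many equal $-2$;*

*(ii) $Z=\max_{a\in A}\langle\lambda,a\rangle-\max_{b\in B}\langle\lambda,b\rangle$ satisfies $\mathbb E|Z|\le5/\sqrt{j\beta}$.*

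*For $j=1$ we may take $A=\{a\}$ and $B=\{-a\}$.*

*Proof.* The variables $z_i=\lambda_i-\lambda_{p+i}$, $i\le p$, are centered and uncorrelated. Each has variance $2\alpha/(\beta(\beta+1))$, so $\mathbb E\|z\|_2^2\le1/\beta$. This settles $j=1$.

For $j\ge2$, let $M_N$ be the maximum of $\langle\lambda,a\rangle$ over $N$ independent uniform balanced vectors. Let $M_N'$ use a second independent list and the same $\lambda$. Since $|x-y|=2\max\{x,y\}-x-y$,
$$\mathbb E|M_N-M'_N|=2(\mathbb EM_{2N}-\mathbb EM_N).$$
We have $\mathbb EM_1=0$, and the sub-Gaussian maximal inequality gives $\mathbb EM_{2^j}\le\sqrt{2j\ln2/\beta}$. By telescoping, some $N\le2^{j-1}$ satisfies
$$\mathbb E|M_N-M_N'|\le2\sqrt{2\ln2/(j\beta)}.$$

Let $A$ and $B$ be the two lists. By Markov's inequality, (ii) fails with probability less than $1/2$. By Hoeffding's inequality, two uniform vectors in $\{\pm1\}^p$ differ in fewer than $p/4$ places with probability at most $e^{-p/8}\le e^{-2j}$. Since $p/4\ge C/12$, (i) fails with probability at most $4^{j-1}e^{-2j}\le1/4$. ∎

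### C.2 Reduction to Testing

Fix such sets, and let $h=10/\sqrt{j\beta}\le8$ and $c_0=2/(64\cdot12^3)$. Let $M\ge32/c_0$ be an even integer, and put $\gamma=2h/M^2\le1/M$.

For $\theta=\pm1$, $a\in A$, $b\in B$, $i\in\{0,\dots,M\}$ and $t=i/M$, define
$$v_\theta(a,b,i)=ta+(1-t)b+\Big(\theta\gamma\,\mathbb 1\{i\text{ odd}\}-h(t-\tfrac12)^2\Big)\mathbf 1.$$
Let $f_\theta$ be the support function of these vectors. Put $q_\theta=\nabla f_\theta(\lambda)$ and $I_{\theta,c}=f_\theta(\delta_c)-q_{\theta,c}$. We measure distance with the seminorm
$$[v]_\lambda=\min_{s\in\mathbb R}\sum_c\lambda_c|v_c-s|.$$

**Lemma C.2.** *With probability at least $1/4$, both $[q_+-q_-]_\lambda$ and $[I_+-I_-]_\lambda$ are at least $c_0/M$.*

*Proof.* With probability at least $1/2$ we have $|Z|\le h$, and then $t^*=\frac12+\frac Z{2h}$ lies in $[0,1]$. For every $i$, an optimal choice of $(a,b)$ is the pair $(a^*,b^*)$ of maximizers in the definition of $Z$. Up to a term free of $i$, its objective value is
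$$\theta\gamma\,\mathbb 1\{i\text{ odd}\}-h(t-t^*)^2.$$
Each parity has a grid point within $1/M$ of $t^*$, and $\gamma>h/M^2$. So the best $i$ is odd for $\theta=1$ and even for $\theta=-1$. Therefore
$$[q_+-q_-]_\lambda\ge\frac{[a^*-b^*]_\lambda}M\ge\frac4M\min_{|S|\ge C/12}\lambda(S),$$
where the last step uses Lemma C.1(i) and $|2-s|+|2+s|\ge4$.

The Gamma function satisfies $\Gamma(x+\frac12)\le\sqrt x\,\Gamma(x)$, which gives
$$\mathbb E\lambda_c^{-1/2}=\frac{\Gamma(\alpha-\frac12)\Gamma(\beta)}{\Gamma(\alpha)\Gamma(\beta-\frac12)}\le\frac{\sqrt{\alpha\beta}}{\alpha-\frac12}\le2\sqrt C.$$
Hence $\sum_c\lambda_c^{-1/2}\le8C^{3/2}$ with probability at least $3/4$. On this event, Jensen's inequality gives $\lambda(S)\ge|S|^3/(64C^3)$ for every $S$.

When both events hold, $[q_+-q_-]_\lambda\ge2c_0/M$. The bound for $I_+-I_-$ follows because $|f_+(\delta_c)-f_-(\delta_c)|\le2\gamma\le c_0/M$. ∎

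An *instance* is a tuple of client distributions satisfying Assumption 3.3.

**Lemma C.3.** *Let $\rho>0$, and suppose that instances $P_0,\dots,P_J$ satisfy the following.*

*(T1) On the simplex, the support function is $\rho f_-$ under $P_0$ and $\rho f_+$ under $P_1,\dots,P_J$, up to one common linear function and additive constants.*

*(T2) For every policy, in $\Pi$ or not, the value vectors under any two instances differ by a multiple of $\mathbf 1$.*

*(T3) The law of the data under $P_0$ is within total variation $1/2$ of the average of its laws under $P_1,\dots,P_J$.*

*Then $\mathfrak G(\Pi)$ and $\mathfrak I(\Pi)$ are at least $c_0\rho/(16M)$. The same holds if, for every $\zeta>0$, there are such instances with (T1) valid up to uniform error $\zeta$.*

*Proof.* Fix $\lambda$ in the event of Lemma C.2, and write the common linear function as $\langle\lambda,w\rangle$. By (T1) and (T2), the gross regret of $\tilde\pi$ under an instance of sign $\theta$ is at least
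$$L_\theta=[\rho q_\theta+w-Q^{P_0}(\tilde\pi)]_\lambda.$$
The triangle inequality gives $L_++L_-\ge c_0\rho/M$. By (T3), the risk under $P_0$ plus the average risk under the other instances is at least $c_0\rho/(2M)$. Integrate over $\lambda$ and take the larger of the two. For estimation, use $L_\theta=[\rho I_\theta-\tilde I]_\lambda$ instead.

For the last statement, subtract the linear function and the constants, and let $\zeta\to0$. By homogeneity, the support functions converge to $\rho f_\theta$ on the nonnegative orthant. By Lemma A.3, their maximizers converge to $\rho q_\theta$ for almost every $\lambda$, and the irreducible regrets converge to $\rho I_\theta$. Dominated convergence shows that the additional error vanishes. ∎

Given a tolerance $\varepsilon>0$, let $M$ be the smallest even integer with $M\ge32/c_0$ and $\rho\gamma\le\varepsilon$. Then
$$\rho/M\gtrsim\min\{\rho,\sqrt{\rho\varepsilon/h}\}. \tag{5}$$

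### C.3 Proof of Theorem 5.2

*Upper bounds.* Here $\mathbb E\,\mathfrak s(\lambda)=C(\alpha+1)/(\alpha C+1)\le2$. Thus $r\lesssim\sqrt{d/n}$ and $\omega\lesssim\sqrt{\alpha kd/m}$. Apply Theorem 5.1. When $\omega>\tau$, estimate $I_c$ by zero and use (1).

*The term $\sqrt{d/n}$.* Take identical clients, rewards $Y(1)\in\{\pm1\}$, and the class of all policies on $d$ contexts. Gross regret is then excess classification risk. Its minimax value is $\gtrsim\sqrt{d/n}$ for $n\ge d$, by the standard Assouad bound (see Devroye et al., 1996, Chapter 14).

*The term $T$.* For $d<16$, apply Proposition D.2 below to thresholds on the line. For $d\ge16$, set
$$j=\max\{1,\lfloor\min\{d/8,p/16\}\rfloor\}\asymp k,\qquad J=2^{\lfloor d/4\rfloor}-1,$$
$$\rho=\frac\tau{16},\qquad\varepsilon=\frac1{16}\sqrt{\frac{\ln(1+J)}n}.$$
Choose $M$ as in (5), and let $\psi=16\rho\gamma\le1$.

The context of client $c$ is uniform within each of the following disjoint pieces.

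| Piece | Mass | Reward $Y(1)$ |
|---|---|---|
| A unit interval private to client $c$ | $2\rho$ | $1$ |
| A shared unit interval | $1/4$ | $1$ |
| A shared cube $\{\pm1\}^J$ | $1/4$ | A sign with mean $0$ under $P_0$ and mean $\psi x_l$ under $P_l$ |
| A shared point | The rest | $0$ |

Two clients are at total variation distance $2\rho\le\tau$.

The class has one policy for each tuple $(a,b,i,l)$ with $1\le l\le J$. With $t=i/M$, this policy treats:

- the initial segment of length $(1+ta_c+(1-t)b_c)/2$ of the private interval of each client $c$;
- the initial segment of length $1-4\rho\big(h(t-\frac12)^2+\gamma\mathbb 1\{i\text{ odd}\}\big)\in[0,1]$ of the shared interval;
- the half-cube $\{x_l=1\}$ if $i$ is odd, and none of the cube otherwise.

For fixed $(a,b)$, each private context changes status at most once as $t$ increases. On $d+1$ contexts, the class therefore has at most
$$|A||B|(J+1)(d+2)^2\le2^{d/2}(d+2)^2<2^{d+1}$$
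traces. So its VC dimension is at most $d$.

Under $P_0$, the policy's value vector is $\rho v_-(a,b,i)+(\rho+\frac14)\mathbf 1$. Under $P_l$, the policies with odd $i$ and last index $l$ gain $\psi/8=2\rho\gamma$ in every coordinate, and the other values do not change. This proves (T1). Condition (T2) holds because only the shared cube changes.

For (T3), we may reveal $Y(1)$ in every record. The likelihood ratio of one record under $P_l$ is $1+\psi x_lY(1)$ on the cube and $1$ elsewhere. The chi-squared divergence of the mixture from $P_0$ is therefore
$$\frac{(1+\psi^2/4)^n-1}J\le\frac{(1+J)^{1/4}-1}J\le\frac14.$$
This gives (T3). Since $\varepsilon/h\asymp\sqrt{\alpha kd/m}$, Lemma C.3 and (5) yield both lower bounds. ∎

## D Proof of Theorem 5.3

### D.1 Infinite Littlestone Dimension

It is not enough to find thresholds inside $\Pi$, because other policies could outperform them. We first control all the traces of $\Pi$ on a suitable sequence of contexts. A *run* of a binary word is a maximal constant block.

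**Lemma D.1.** *Let $\Pi$ have VC dimension $d<\infty$ and infinite Littlestone dimension. There are an alternating word $s_1\cdots s_L$, with $2\le L\le2d+1$, and an integer $L'$ with the following property. For every $N$ there are distinct contexts $x_1,\dots,x_N$ on which:*

*(i) every word $s_1^{N_1}\cdots s_L^{N_L}$ of length $N$ is a trace of $\Pi$;*

*(ii) every trace of $\Pi$ differs in at most $L'$ positions from a word with at most $L$ runs.*

*Proof.* By Lemma A.2 and Ramsey's theorem, for every $N$ there is a sequence of $N$ contexts with two properties. It realizes all thresholds, and for each $i\le N$, all its subsequences of length $i$ have the same set of traces $W_i^N$. A diagonal argument gives a sequence of values of $N$ along which each $W_i^N$ is eventually equal to some $W_i$.

Each $W_i$ is exactly the set of traces on some $i$ distinct contexts. The language $W=\bigcup_iW_i$ is closed under deleting letters and contains every word $1^i0^{i'}$. It omits some word of length $d+1$. A word with at least $2d+2$ runs contains every word of length $d+1$ as a subsequence, so words in $W$ have at most $2d+1$ runs.

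Choose a longest alternating word $s_1\cdots s_L$ such that $s_1^u\cdots s_L^u\in W$ for all $u$. Then $2\le L\le2d+1$, and (i) follows by deletion.

By maximality, there is a $u$ such that no word in $W$ has more than $L$ runs while all its runs have length at least $u$. Given a word in $W$, delete its runs of length less than $u$. This removes at most $L'=(2d+1)u$ letters and leaves at most $L$ runs. Refill each deleted stretch with an adjacent surviving letter, or with zeros if none survives. This proves (ii). ∎

**Proposition D.2.** *For such a class and all $m,C,\alpha,\tau$,*
$$\min\{\mathfrak G(\Pi),\mathfrak I(\Pi)\}\gtrsim d^{-1}\min\{\tau,\sqrt\tau(\alpha/m)^{1/4}\}.$$

*Proof.* Take $j=J=1$, $\rho=\tau/(200L)$ and $\varepsilon=1/(8\sqrt n)$, and choose $M$ as in (5). List the vectors $v_\theta(a,-a,i)$ in the order
$$i=0,2,\dots,M,\ M-1,M-3,\dots,1,$$
and call them $v_\theta^0,\dots,v_\theta^M$. Consecutive vectors differ in each coordinate by at most $4/M+2h/M+\gamma\le21/M$. Only the step from $i=M$ to $i=M-1$ depends on $\theta$, through the term $\theta\gamma\mathbf 1$. Call it the *crossing step*.

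*The instances.* Apply Lemma D.1 with $N=(L+M)N_0$, and cut the contexts into consecutive blocks of size $N_0$. The first block and the last $L-1$ blocks are *anchors*, each of mass $1/(2L)$. The $M$ blocks between them are *free* and correspond, in order, to the steps. The crossing block has mass $1/4$, and each other free block has mass $1/(4(M-1))$. Contexts are uniform within blocks, for all clients.

On the $u$-th anchor, let $Y(1)=2s_u-1$. On the $l$-th free block, of mass $\mu_l$, let $Y(1)$ for client $c$ be a sign with mean
$$(2s_1-1)\,\rho\,(v_\theta^l-v_\theta^{l-1})_c/\mu_l.$$
These means are at most $84\rho$ in absolute value, so Assumption 3.3 holds.

Changing $\theta$ shifts the mean on the crossing block by $8\rho\gamma$, equally for all clients. This gives (T2). It also bounds the Kullback–Leibler divergence of one record by $\frac14\cdot2(8\rho\gamma)^2\le1/(2n)$. Pinsker's inequality then gives (T3).

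*The support function.* Call a word *canonical* if it equals $s_u$ on the $u$-th anchor for every $u$, and has the form $s_1\cdots s_1s_2\cdots s_2$ on the free blocks. By Lemma D.1(i), canonical words are traces of $\Pi$. Up to a translation, their value vectors lie on the polygonal path through $\rho v_\theta^0,\dots,\rho v_\theta^M$ and include its vertices. By (T2), and because $v^0_\theta$ does not depend on $\theta$, the translations for the two signs differ by a multiple of $\mathbf 1$.

We claim that every word with at most $L$ runs is dominated, for all clients, by a canonical word. If it is wrong on an entire anchor, it loses $1/(2L)$ there and can gain at most $42\rho<1/(2L)$ on the free blocks. Otherwise it agrees with $s_u$ somewhere on every anchor. This uses all $L$ runs, so the word has canonical form on the free blocks. Correcting it on the anchors can only increase its values.

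By Lemma D.1(ii), every policy in $\Pi$ has values within $L'/N_0$ of those of a word with at most $L$ runs. So (T1) holds up to error $L'/N_0$, which can be made arbitrarily small. Apply Lemma C.3 and (5). ∎

Together with Theorem 5.1, this proves part (a).

### D.2 Finite Littlestone Dimension

**Lemma D.3.** *Let $\nu$ be a signed measure with $|\nu|(\mathcal X)\le1$, and let $0<\Delta\le1$. Suppose that $N$ policies form a class of Littlestone dimension at most $\ell$, and that their values $\int\pi\,d\nu$ are pairwise at least $\Delta$ apart. Then $N\le8\Delta^{-1+2^{-\ell}}$.*

*Proof.* We show by induction on $\ell$ that $\phi=N\Delta/8$ satisfies $\phi\le(\Delta/8)^{2^{-\ell}}$. This holds when $N=1$, which covers $\ell=0$.

For $N\ge2$, draw $\pi,\pi'$ independently and uniformly from the class. Then
$$\frac{N\Delta}4\le\Delta\frac{N^2-1}{3N}\le\mathbb E\Big|\int(\pi-\pi')\,d\nu\Big|\le\max_x\mathbb P\big(\pi(x)\ne\pi'(x)\big).$$
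So some context splits the class into two parts, each of size at least $\phi N$. One part has Littlestone dimension at most $\ell-1$. The induction hypothesis for that part gives $\phi^2\le(\Delta/8)^{2^{-(\ell-1)}}$. ∎

*Proof of part (b).* Fix $c$ and write $\lambda=t\delta_c+(1-t)\lambda'$ with $t=\lambda_c$. Then $t$ has a bounded Beta density and is independent of $\lambda'$. Condition on $\lambda'$ and the data.

The map $t\mapsto Q_\lambda(\pi)$ is affine, with slope $V(\pi)=Q_c(\pi)-Q_{\lambda'}(\pi)\in[-2,2]$. Up to an additive constant, this slope equals $4\int\pi\,d\nu$ for some $\nu$ with $|\nu|(\mathcal X)\le1$. Apply Lemma D.3 to a maximal separated family. It shows that the closure of $V(\Pi)$ is covered by $N\le8\Delta^{-1+2^{-\ell}}$ intervals of length $8\Delta$.

The function $F(t)=f(\lambda)$ is convex, and its derivative lies in that closure. Hence $[0,1]$ splits into at most $N$ intervals, inside each of which $F'$ varies by at most $8\Delta$.

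Let $\zeta=m^{-1/2}+\sup_\lambda R_\lambda(\hat\pi_\lambda)\le3$. Since $R_\lambda(\hat\pi_\lambda)\le2\max_{c'}\sup_\pi|\hat Q_{c'}(\pi)-Q_{c'}(\pi)|$, symmetrization and Lemma A.1 give $\mathbb E\zeta=O(m^{-1/2})$.

Suppose that $t$ is at distance $u$ from the nearer end of its interval. From $F(t\pm u)\ge F(t)-\zeta\pm uV(\hat\pi_\lambda)$ we obtain
$$|V(\hat\pi_\lambda)-F'(t)|\le8\Delta+\min\{4,\zeta/u\}.$$
The integral of the right side over $t$ is at most $8\Delta+2N\zeta(1+\ln(4/\zeta))$. Moreover,
$$R_c(\hat\pi_\lambda)-I_c(\lambda)=R_\lambda(\hat\pi_\lambda)+(1-t)\big(F'(t)-V(\hat\pi_\lambda)\big).$$
Therefore
$$\mathbb E|R_c(\hat\pi_\lambda)-I_c(\lambda)|=O\big(\Delta+\Delta^{-1+2^{-\ell}}m^{-1/2}\log m\big).$$
Take $\Delta=(m^{-1/2}\log m)^{1/(2-2^{-\ell})}$ and sum over $c$. The same bound holds for $\hat I_c$, because $|\hat I_c-R_c(\hat\pi_\lambda)|\le2\sup_\pi|\hat Q_c(\pi)-Q_c(\pi)|$. ∎

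### D.3 Exponents Close to One Quarter

*Proof of part (c).* Fix an integer $\ell\ge1$. For an even base $D$, take $j=J=1$, $M=D^\ell$ and $\rho=\tau/(64D)$. For $t=i/M$, both $t$ and $(t-\frac12)^2$ have expansions $\sum_{u=1}^{2\ell}g_uD^{-u}$ with digits $0\le g_u\le D$.

Use the following contexts, with the same masses for all clients.

- For each position $u$ and digit $g$, there are two contexts, each of mass $gD^{-u}/(8D)$. The reward is a sign with mean $16D\rho a_c$ on the first and $-8D\rho h$ on the second. These contexts have total mass at most $3/8$.
- A parity context has mass $1/4$. Its reward is a sign with mean $4\theta\rho\gamma$.
- An anchor has mass $1/4$ and reward $1$.
- One further context has the remaining mass and reward $0$.

Clients differ only through the means $16D\rho a_c=\tau a_c/4$, so Assumption 3.3 holds.

Policy $i$ treats the anchor, the first contexts of the digits of $t$, and the second contexts of the digits of $(t-\frac12)^2$. It treats the parity context if and only if $i$ is odd. Its value vector is $\rho v_\theta(a,-a,i)+\rho a+\frac14\mathbf 1$.

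Let $\Pi$ be the union of these families over all even $D$, on disjoint sets of contexts. Each policy treats at most $4\ell+2$ contexts, so $\mathrm{Ldim}(\Pi)\le4\ell+2$. Policies from other bases have value zero and are dominated, so (T1) holds. Condition (T2) holds because only the parity context depends on $\theta$.

For large $n$, choose the smallest even $D\ge n^{1/(4\ell)}$. Then $M\ge32/c_0$ and $\rho\gamma\le1/(8\sqrt n)$, so (T3) follows as in Proposition D.2. Lemma C.3 gives a lower bound of order $\rho/M=\Omega(m^{-1/4-1/(4\ell)})$. Take $\ell\ge1/(4\epsilon)$. ∎

## E Additional Discussion

### E.1 Estimated Propensities

Proposition B.1 makes no assumption on how the values are estimated. Suppose the scores use nuisance estimates fitted on independent data and remain bounded by $U$. Suppose also that each $\hat Q_c(\pi)$ has conditional bias at most $b$. Then (2) holds with $r+b$ in place of $r$, and so does Theorem 5.1, with the same replacement in $\omega$.

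### E.2 Limitations and Future Work

The lower bounds assume equal sample sizes, two actions and uniform logging, so they do not establish the dependence on overlap. Theorem 5.1 assumes exact empirical maximization. The factor $kd$ in Theorem 5.2 is a worst case over classes and may be smaller for a particular class. The exact exponent for a given class of finite Littlestone dimension remains open.
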